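\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\usepackage{geometry}
\title{Path-Sampled Integrated Gradients on Deep Networks\\ and the Lindel\"of Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Err}{\mathrm{Err}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

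\begin{document}
\maketitle

\begin{abstract}
We determine how fast integrated gradients and path-sampled integrated gradients can be computed on ReLU networks with $L$ hidden layers, arbitrary width, and weight matrices of spectral norm at most one. Error is measured in root mean square over a slightly perturbed input. For $0<\theta<1$, we prove that the infimum of the numbers $B$ for which the usual $m$-point Riemann sum has error $O(m^{-\theta}B^L)$ is exactly $\sec(\pi\mu(1-\theta))$, where $\mu$ is the growth exponent of the Riemann zeta function. For the best algorithm with $m$ queries the infimum is $\sec(\pi\max\{\theta-\frac12,0\})$, and a deterministic sum on an irregular grid attains it. Thus the Riemann sum is optimal in this sense if and only if the Lindel\"of hypothesis holds. At depth $(\ln m)^a$ with $a>3$, it is unconditionally slower than Monte Carlo sampling. The proofs rest on a sharp, width-free law for shattered gradients.
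\end{abstract}

\section{Introduction}

Feature attribution explains a prediction of a neural network by dividing it among the input features. Integrated gradients (IG) \cite{sundararajan} does so by integrating the gradient along the segment from a baseline to the input, and expected gradients \cite{erion} averages the result over baselines. The axioms behind these methods concern exact integrals. In practice the integrals are replaced by $m$ gradient evaluations, at equally spaced points or at random ones.

Deep networks make this step delicate. Their gradients are discontinuous, and with growing depth they can \emph{shatter} into something resembling white noise \cite{balduzzi}. IG can be computed exactly by listing the linear pieces along the path \cite{sotoudeh}, but the number of pieces grows with the width and can be exponential in the depth \cite{telgarsky}.

Kamalov, Thabtah, Sivaraj and Abdelhamid \cite{psig} recently introduced path-sampled integrated gradients (PS-IG), which averages IG over baselines on the segment. They show that the average is a single weighted integral, so that a Riemann sum improves the Monte Carlo rate $m^{-1/2}$ to $m^{-1}$. Their rate assumes a smooth gradient, while their variance analysis assumes a white-noise gradient. A ReLU network satisfies neither assumption, and it is natural to ask whether the deterministic sum keeps its advantage there. Width-free bounds on the variation of the gradient are known for one hidden layer \cite{neumayer} and under $\ell^\infty$ or variation-type constraints on the weights \cite{huster,nakhleh}. Under the spectral constraint of normalized networks \cite{miyato}, limits on expressivity are studied in \cite{anil,neumayer,depthbounds}. We are not aware of an earlier width-free convergence rate for IG on such networks, beyond the Monte Carlo rate.

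In this paper, we find the exact trade-off between depth and convergence rate. Call $B(\theta)$ the \emph{depth cost} of an estimator if it is the infimum of the numbers $B\ge1$ for which the error is $O(m^{-\theta}B^L)$. We prove that, for $0<\theta<1$,
\[
B_{\rm optimal}(\theta)=\sec\big(\pi(\theta-\tfrac12)_+\big),
\qquad
B_{\rm Riemann}(\theta)=\sec\big(\pi\mu(1-\theta)\big),
\]
where $\mu(\sigma)$ is the exponent of growth of $\zeta(\sigma+\ii\tau)$ (Theorems \ref{thm:frozen} and \ref{thm:zeta}). Both formulas are unconditional, and they agree for all $\theta$ exactly when the Lindel\"of hypothesis holds. We also determine the optimal error at every depth, up to an arbitrarily small loss in the exponent (Theorem \ref{thm:optimal}). Finally, the rate $m^{-1}$ of \cite{psig} survives up to logarithms at every fixed depth (Corollary \ref{cor:fixed}), but the comparison with Monte Carlo is reversed at polylogarithmic depth (Theorem \ref{thm:reversal}).

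The proofs use several known ideas. Bourdaud and Meyer \cite{bourdaud} and Oswald \cite{oswald} proved that $u\mapsto u_+$ is bounded on $H^{1+s}$ for $s<1/2$. The first of these proofs applies Hardy's inequality between consecutive zeros (see also \cite{li}). Since the constant is raised to the power $L$, we need its best value, which we show is $\sec\pi s$. Our extremal networks alternate Fourier multipliers with cuts along a half-line. This design is modeled on the translation-invariant quantum algorithms for ordered search of Farhi et al.\ \cite{farhi}; see \cite{carolan} for optimal algorithms for that problem. The link between sums of dilates and Dirichlet series is classical \cite{hedenmalm}, as are stratified sampling \cite{haber} and lower bounds by random bumps \cite{bakhvalov}.

\section{Background}

Write $u_+=\max\{u,0\}$ and $\hat u(\xi)=\int u(t)e^{-\ii\xi t}dt$.

\begin{definition}
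The class $\cN_L$ consists of the feedforward ReLU networks $F:\R^n\to\R$ with at most $L$ hidden layers whose weight matrices all have spectral norm at most $1$. The dimension $n$, the widths and the biases are arbitrary.
\end{definition}

Every feedforward ReLU network is a member of some $\cN_L$ multiplied by the product of its spectral norms, and all errors below scale with this product. Members of $\cN_L$ are $1$-Lipschitz. The class is invariant under translations and under $F\mapsto\lambda^{-1}F(\lambda\,\cdot)$ for $\lambda>0$, so we place the baseline at $0$.

\begin{definition}\cite{psig}
Let $G:[0,1]\to[0,1]$ be continuous and nondecreasing, with $G(1)=1$. The attribution of feature $i$ is
\[
PSIG_i(x):=x_i\int_0^1G(\alpha)\,\partial_iF(\alpha x)\,d\alpha .
\]
Given nodes $t_k\in[k-1,k]$, its estimator is
\[
\hat I_m(x):=\frac{x_i}{m}\sum_{k=1}^mG(k/m)\,\partial_iF(t_kx/m).
\]
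\end{definition}

By \cite[Theorem 3.2]{psig}, this is PS-IG when $G$ is the distribution function of the sampling density. Uniform sampling gives $G(\alpha)=\alpha$, and $G\equiv1$ gives IG. The \emph{Riemann sum} of \cite{psig,sundararajan} has $t_k=k$. In \emph{stratified sampling}, the $t_k$ are independent and uniform on $[k-1,k]$.

Some averaging over the input is necessary. If $f$ is small and piecewise linear, two hidden layers compute $\frac12(z_2-z_1+f(z_1))_+$ on the unit square. Its derivative in $z_2$ on the diagonal is $\frac12\mathbf 1\{f>0\}$, which can defeat any fixed nodes. We therefore perturb the scale of the input and the feature being explained.

\begin{definition}
A random input is \emph{$K$-diffuse} for feature $i$ if $X=e^{\rho}(Y+\eta e_i)$, where $|Y|\le1$ and, given $Y$, the pair $(\rho,\eta)\in[-1,1]^2$ has a density bounded by $K$. The \emph{error} of an estimator $\hat I_m$ is
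\[
\Err(L,m):=\sup\big(\E|\hat I_m(X)-PSIG_i(X)|^2\big)^{1/2},
\]
the supremum being over $F\in\cN_L$, features $i$, and $K$-diffuse $X$. Its \emph{depth cost} is
\[
B(\theta):=\inf\Big\{B\ge1:\ \sup_{L,m}\ m^{\theta}B^{-L}\,\Err(L,m)<\infty\Big\}.
\]
\end{definition}

\begin{remark}
Any data in the unit ball become diffuse after a small perturbation. The input $X_*$ that is uniform on $[\frac12,1]^2$ is $8$-diffuse for $i=2$, with $Y=(\frac12,\frac12)$. All our lower bounds on $\Err$ use this one input distribution.
\end{remark}

We fix $G$ and $K\ge8$. The constants $C,c>0$ may depend on $G$, $K$ and their subscripts, but never on $n$, the widths, $L$ or $m$.

The rates will involve the function
\[
\Phi_L(N):=\inf_{0\le s<1/2}N^{-s}\sec^L(\pi s),\qquad N\ge1,\ L\ge0 .
\]
For $L>0$ it equals $\exp(-L\Lambda(L^{-1}\ln N))$, where
\[
\Lambda(d):=\sup_{0\le s<1/2}(ds+\ln\cos\pi s)=\frac d\pi\arctan\frac d\pi-\frac12\ln\Big(1+\frac{d^2}{\pi^2}\Big).
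\]
The supremum is attained when $d=\pi\tan\pi s$. We have $\Lambda(d)\le d^2/(2\pi^2)$, with asymptotic equality as $d\to0$, and $\Lambda(d)/d\to\frac12$ as $d\to\infty$. For $\lambda\ge1$ and $0<\eps<1$,
\begin{equation}\label{eq:phi}
N^{-1/2}\le\Phi_L(N)\le1,\qquad \Phi_L(\lambda N)\ge\lambda^{-1/2}\Phi_L(N),\qquad \Phi_{L+j}(N)\le C_\eps^j\,\Phi_L(N)^{1-\eps}.
\end{equation}
The last inequality follows by replacing $s$ with $(1-\eps)s$ and using the convexity of $\ln\sec$. It shows that a bounded number of layers can be ignored in bounds of the form $c_\eps\Phi_L^{1+\eps}$.

\begin{definition}\cite[\S\S5.1, 13.1]{titchmarsh}
Let $\mu(\sigma)$ be the infimum of the numbers $s$ such that $\zeta(\sigma+\ii\tau)=O(\tau^s)$ as $\tau\to\infty$. The \emph{Lindel\"of hypothesis} states that $\mu(\frac12)=0$, or equivalently that $\mu(\sigma)=(\frac12-\sigma)_+$ for all $\sigma$.
\end{definition}

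Unconditionally, $0\le\mu(\sigma)\le(1-\sigma)/2$ for $0\le\sigma\le1$.

\section{Path-Sampled Integrated Gradients on Deep Networks}

We first bound the oscillation of the gradient and construct networks that attain the bound. We then apply both results to estimators.

\subsection{Stability of the Gradient}

Let $0\le s<\frac12$ and $\nu=1+s$. Let $\mathcal D$ be the set of absolutely continuous $u:\R\to\R$ such that $u'$ has compact support and belongs to $H^s$. Put
\[
\|u\|_\nu^2:=\frac1{2\pi}\int|\xi|^{2s}|\widehat{u'}(\xi)|^2d\xi ,
\]
and write $\langle\cdot,\cdot\rangle_\nu$ for the associated bilinear form.

\begin{theorem}\label{thm:relu}
If $u\in\mathcal D$, then $u_+\in\mathcal D$ and $\|u_+\|_\nu\le\sec(\pi s)\|u\|_\nu$.
\end{theorem}

\begin{proof}
The case $s=0$ is clear, so let $s>0$. Since $s<\frac12$, we can approximate $u'$ in $H^s$ by step functions supported in a fixed interval. By Fatou's lemma on the Fourier side, we may assume that $u$ is piecewise linear with finitely many pieces. We may also assume that $u$ changes sign. For $x$ in a component $J$ of $\{u\ne0\}$, define $R(x)$ by $R(x)^{-1}=\sum_e|x-e|^{-1}$, where $e$ runs over the finite endpoints of $J$.

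\emph{Step 1: cross terms.} Let $f,g\in\mathcal D$ be piecewise linear and nonnegative, with $fg=0$. The difference-quotient formula for the $H^s$ seminorm gives
\[
\langle f,g\rangle_\nu=-\frac{\Gamma(1+2s)\sin\pi s}{\pi}\iint\frac{f'(x)g'(y)}{|x-y|^{1+2s}}\,dx\,dy .
\]
Integrate by parts in each variable on the components of $\{f>0\}$ and $\{g>0\}$. The boundary terms vanish, and we obtain the identity of Musina and Nazarov \cite{musina}:
\begin{equation}\label{eq:cross}
\langle f,g\rangle_\nu=\frac{\Gamma(1+2\nu)\sin\pi s}{\pi}\iint\frac{f(x)g(y)}{|x-y|^{1+2\nu}}\,dx\,dy\ \ge0 .
\end{equation}

\emph{Step 2: Hardy's inequality.} Put $H=\Gamma(\nu+\frac12)^2/\pi$. If $f\in C_c^\infty(0,\infty)$ and $\varphi$ is its Riemann--Liouville derivative of order $\nu$, then $\|\varphi\|_2=\|f\|_\nu$ and
\[
x^{-\nu}f(x)=\frac1{\Gamma(\nu)}\int_0^1(1-t)^{\nu-1}\varphi(tx)\,dt .
\]
Minkowski's inequality gives the classical bound $H\int f^2x^{-2\nu}dx\le\|f\|_\nu^2$.

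We pass to bounded intervals by inversion, as in \cite{loss}. The function $f^*(x)=x^{2\nu-1}f(1/x)$, $x>0$, satisfies $\|f^*\|_\nu=\|f\|_\nu$. Indeed, for $-\frac12<\nu<0$ the integral $\int|\xi|^{2\nu}\hat f(\xi)\hat f(-\xi)d\xi$ is a multiple of $\iint f(x)f(y)|x-y|^{-1-2\nu}$, so the identity is a change of variables. It extends to $\Re\nu>-\frac12$ by analyticity. If $f\in C_c^\infty(0,1)$, the half-line bound for $f^*$ on $(1,\infty)$ becomes $H\int f^2(x(1-x))^{-2\nu}dx\le\|f\|_\nu^2$.

By scaling and translation,
\begin{equation}\label{eq:hardy}
H\|fR^{-\nu}\|_2^2\le\|f\|_\nu^2
\end{equation}
for $f\in C_c^\infty(J)$. This extends to $f=|u|\mathbf 1_J$: move the support inward by a small contraction or translation and mollify. If $J$ is unbounded, also cut off at distance $T\to\infty$, at a cost $O(T^{1/2-\nu})$ in norm. By \eqref{eq:cross}, different components have nonnegative cross terms. Hence \eqref{eq:hardy} holds for $u_+$ and for $(-u)_+$.

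\emph{Step 3: Schur's test.} If $y$ lies in another component, beyond the endpoint $e$ of $J$, then $R(y)\le|y-e|$. Thus, for $x\in J$,
\[
\int_{\{u\ne0\}\setminus J}\frac{R(y)^{\nu-1/2}}{|x-y|^{1+2\nu}}\,dy\le b\sum_e|x-e|^{-\nu-1/2}\le b\,R(x)^{-\nu-1/2},
\]
where $b=\int_0^\infty t^{\nu-1/2}(1+t)^{-1-2\nu}dt=\pi H/\Gamma(1+2\nu)$. Let $f=u_+$ and $g=(-u)_+$. The Cauchy--Schwarz inequality with weights $(R(y)/R(x))^{\pm(\nu-1/2)}$ bounds the double integral in \eqref{eq:cross} by $b\|fR^{-\nu}\|_2\|gR^{-\nu}\|_2$. With \eqref{eq:hardy}, this gives $\langle f,g\rangle_\nu\le\sin(\pi s)\|f\|_\nu\|g\|_\nu$. Therefore
\[
\|u\|_\nu^2\ge\|f\|_\nu^2-2\sin(\pi s)\|f\|_\nu\|g\|_\nu+\|g\|_\nu^2\ge\cos^2(\pi s)\|f\|_\nu^2 .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:network}
If $F\in\cN_L$ and the curve $\gamma:\R\to\R^n$ has coordinates in $\mathcal D$, then
\[
\|F\circ\gamma\|_\nu^2\le\sec^{2L}(\pi s)\sum_j\|\gamma_j\|_\nu^2 .
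\]
\end{corollary}

\begin{proof}
Sum the squared seminorms over the neurons of a layer. Biases leave this sum unchanged, and a weight matrix of norm at most $1$ does not increase it. Each activation layer multiplies it by at most $\sec^2\pi s$.
\end{proof}

\subsection{Networks with Shattered Gradients}

We now show that the growth allowed by Corollary \ref{cor:network} can be sustained through all the layers. It is convenient to work with limits of finite networks.

Let $\cC_L$ be the class of curves $h$ on $[0,1]$, with values in a real Hilbert space, that are $H^1$-limits of curves $h_0+Tz(t)$. Here $T$ is a linear contraction, and $z(t)$ is the last hidden layer of a one-input network with at most $L$ hidden layers and weights of norm at most $1$. For $L=0$ we take $z(t)=t$. Scalar members of $\cC_L$ are thus $H^1$-limits of members of $\cN_L$. For real $\varphi\in L^2(0,1)$, extended by zero, put $Q_h(\varphi)=\|\int_0^1\varphi h'\|^2$.

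\begin{lemma}\label{lem:closure}
Let $h\in\cC_L$.
\begin{enumerate}
\item[(a)] Every $H^1$ curve $\tilde h$ with $Q_{\tilde h}\le Q_h$ belongs to $\cC_L$.
\item[(b)] If $h$ takes values in a $\sigma$-finite space $L^2(\Omega)$, $h(0)=0$, and $b:\Omega\to\R$ is measurable, then $(h+b)_+-b_+\in\cC_{L+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The rule $\int\varphi h'\mapsto\int\varphi\tilde h'$ extends to a contraction, which sends $h(t)-h(0)$ to $\tilde h(t)-\tilde h(0)$.

(b) Take network curves $h_k\to h$ with $h_k(0)=0$, and simple functions $b_k\to b$ pointwise. Each $h_k$ has finite-dimensional range. Composing with an averaging operator, which is a contraction, we may assume that its values are supported on finitely many sets of finite measure, on each of which they and $b_k$ are constant. Use one neuron for each set, scaled by the square root of its measure. Then $(h_k+b_k)_+-(b_k)_+$ is a network curve with one more layer.

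Along a subsequence, $h_k(\cdot,\omega)\to h(\cdot,\omega)$ in $H^1(0,1)$ for almost every $\omega$, with a majorant in $L^2(\Omega)$. The map $u\mapsto u_+$ is continuous on $H^1(0,1)$, because $(u_+)'=u'\mathbf 1\{u>0\}$ and $u'=0$ almost everywhere on $\{u=0\}$. Dominated convergence, applied to the derivatives, finishes the proof.
\end{proof}

For real $v\in L^2(\R)$, define a curve in $L^2(\R)$ by $h_v(t)(\omega)=\int_0^tv(r-\omega)dr$. Then
\begin{equation}\label{eq:Q}
Q_{h_v}(\varphi)=\frac1{2\pi}\int|\hat v|^2|\hat\varphi|^2d\xi .
\end{equation}
Let $\cV_L=\{v:h_v\in\cC_L\}$, and write $v_N(t)=N^{1/2}v(Nt)$.

\begin{lemma}\label{lem:filters}
The classes $\cV_L$ have the following properties.
\begin{enumerate}
\item[(a)] If $v\in\cV_L$ and $|\hat u|\le|\hat v|$, then $u\in\cV_L$.
\item[(b)] If $u\in\cV_L$ and $u\ge0$, then $u\mathbf 1_{(0,\infty)}\in\cV_{L+1}$.
\item[(c)] If $\|v\|_2\le\frac12$ and $|\xi\hat v(\xi)|\le\frac12$ for all $\xi$, then $v\in\cV_1$.
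\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:Q} and Lemma \ref{lem:closure}(a). For (b), put $U(t)=\int_0^tu$ and use the bias $b(\omega)=U(-\omega)$. The neuron $\omega$ then receives $U(t-\omega)$, and $(U_+)'=u\mathbf 1_{(0,\infty)}$.

For (c), the curve $h(t)(\omega)=2^{-1/2}(t-\omega)_+$, $\omega\in[-1,1]$, lies in $\cC_1$. Let $\Psi(\omega)=\int_\omega^1\varphi$ on $[0,1]$ and $\Psi=0$ elsewhere. Then $Q_h(\varphi)=\frac12(\Psi(0)^2+\|\Psi\|_2^2)$ and $\hat\varphi=\Psi(0)-\ii\xi\hat\Psi$. Hence \eqref{eq:Q} gives $Q_{h_v}\le Q_h$.
\end{proof}

The next lemma supplies a profile that one layer can compress by the factor $e^d$ at nearly the smallest possible loss.

\begin{lemma}\label{lem:wave}
Let $\eps,D>0$. There is a nonnegative $v\in L^2(\R)$, supported in $[0,\infty)$, with $|\hat v(\xi)|\asymp\min\{|\xi|^{-1/4},|\xi|^{-1}\}$ and the following property. For every $0<d\le D$ there is a nonnegative $u\in L^2(\R)$ such that
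\[
u\mathbf 1_{(0,\infty)}=v,\qquad |\hat u|\le e^{(1+\eps)\Lambda(d)}\,|\widehat{v_{e^{-d}}}| .
\]
\end{lemma}

\begin{proof}
For small $\delta>0$, put
\[
\phi(y)=e^{y/4}(1+e^{\delta y})^{-3/(4\delta)},\qquad q(y)=-\frac{\phi'(y)}{\phi(y)}=-\frac14+\frac34\,\frac{e^{\delta y}}{1+e^{\delta y}} .
\]
We have $-\frac14<q<\frac12$ on $\R$, and $q'=O(\delta)$ on the strip $|\Im y|\le10$. For real $y$ and $|\Im w|\le10$, it follows that
\begin{equation}\label{eq:slow}
\frac{\phi(y+w)}{\phi(y)}=e^{-q(y)w+O(\delta|w|^2)},\qquad \Big|\frac{\phi(y+w)}{\phi(y)}\Big|\le Ce^{|\Re w|/2}.
\end{equation}
Below, $o(1)$ refers to $\delta\to0$, uniformly in real $y$, and $q$ stands for $q(y)$.

\emph{Step 1: positivity.} Call a function $a$ \emph{admissible} if it is bounded, holomorphic and zero-free on $|\Im y|<\pi$, positive on $\R$, and satisfies $|a'/a|\le\frac18$. Put $V_a(z)=z^{-1/2}(a\phi)(\log z)$. For small $\delta$, the real part of $-zV_a'/V_a=\frac12+q-a'/a$ lies in $(0,2)$. Integrating along circles, we see that $\arg V_a^{1/2}\in(-\pi,0)$ on the upper half-plane.

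A holomorphic function on $\mathbb C\setminus(-\infty,0]$ that is positive on $(0,\infty)$ and maps the upper half-plane to the lower one is a Stieltjes function, hence completely monotone \cite[Corollary 7.4]{schilling}. Thus $V_a^{1/2}$ and its square $V_a$ are completely monotone. Moreover, $V_a=O(\min\{|z|^{-1/4},|z|^{-1}\})$ on the right half-plane. By the Paley--Wiener and Bernstein theorems, $V_a$ is the Laplace transform of a nonnegative function $w_a\in L^2(0,\infty)$.

Set $v=w_1$, which has the stated Fourier decay, and $u(t)=v(t)+w_a(-t)$. Then $\hat u(\xi)=V_1(\ii\xi)+\overline{V_a(\ii\xi)}$. Write $\xi=e^y$, $y_+=y+\ii\pi/2$, and
\[
E(y)=\phi(y+\ii\pi/2)\,\phi(y-\ii\pi/2)=\xi|\hat v(\xi)|^2 .
\]
Expanding the square gives
\begin{equation}\label{eq:square}
\xi|\hat u(\xi)|^2=E(y)\big(1+|a(y_+)|^2\big)+2\Im\big(a\phi^2\big)(y_+).
\end{equation}
We must choose $a$ so that this is at most $e^{2(1+\eps)\Lambda(d)}E(y+d)$.

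\emph{Step 2: small $d$.} Let $\Theta(y)=\frac1{2\pi}\int E(y-t)\operatorname{sech}^2t\,dt$. Its Fourier transform is $k\hat E(k)/(2\sinh(\pi k/2))$, so a shift of contour gives $2\Im\Theta(y_+)=E'(y)$. Put $r=\Theta/\phi^2$. By \eqref{eq:slow} and dominated convergence, uniformly for $|w|\le5$,
\[
r(y+w)=\frac1{2\pi}\int e^{2qt}\operatorname{sech}^2t\,dt+o(1)=\frac{q}{\sin\pi q}+o(1).
\]
The main term is independent of $w$ and lies in $[\frac1\pi,\frac12]$. By Cauchy's estimate, $a=d\cdot r$ is admissible for small $\delta$.

With $\ell=\ln E$, the right side of \eqref{eq:square} equals $E(y)(1+d\ell'(y)+d^2|r(y_+)|^2)$. Since $\ell'=-2q+o(1)$ and $\ell''=o(1)$, Taylor's formula gives
\[
\ln\frac{\xi|\hat u(\xi)|^2}{E(y+d)}=d^2\Big(\frac{q^2}{\sin^2\pi q}-2q^2+o(1)+O(d)\Big)\le d^2\Big(\frac1{\pi^2}+o(1)+O(d)\Big).
\]
Here we used $\sin^{-2}x\le1+x^{-2}$ for $|x|\le\pi/2$. As $2\Lambda(d)\sim d^2/\pi^2$, the required bound holds for $d\le d_0$ and all small $\delta$, where $d_0>0$ depends only on $\eps$.

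\emph{Step 3: $d_0\le d\le D$.} Choose a polynomial $P$ that is positive on $[-\frac14,\frac12]$ and within $\kappa$ of $(\sin\pi q)_+$ there. Then $a=P\circ q$ is admissible for small $\delta$. By \eqref{eq:slow} and \eqref{eq:square},
\[
\frac{\xi|\hat u(\xi)|^2}{E(y+d)}=e^{2dq}\big(1+P(q)^2-2P(q)\sin\pi q\big)+o(1).
\]
Up to $O_D(\kappa)$, the main term is $e^{2dq}\cos^2\pi q$ for $q\ge0$ and $e^{2dq}$ for $q<0$. Both are at most $e^{2\Lambda(d)}$. Since $\Lambda(d)\ge\Lambda(d_0)>0$, it suffices to take first $\kappa$ and then $\delta$ small.
\end{proof}

\begin{proposition}\label{prop:realize}
For every $\eps>0$ there is $c_\eps>0$ such that the following hold for $L,N\ge1$ and $A=c_\eps\Phi_L(N)^{1+\eps}$.
\begin{enumerate}
\item[(a)] Let $\beta_j\in W^{2,\infty}(\R)$, for finitely many integers $j$, be supported in $\{|Nt-j|\le1\}$ and satisfy $|\beta_j''|\le N$. Then the curve $A(\beta_j)_j$ belongs to $\cC_L$.
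\item[(b)] Let $L\ge2$, and let $f\in W^{2,\infty}(\R)$ satisfy $|f^{(k)}|\le N^{k-1}$ for $k=0,1,2$. Then $Af\in\cC_L$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $D$ so that $(1+\eps)\Lambda(d)\ge d/2$ for $d\ge D$, and take $v$ from Lemma \ref{lem:wave}. We claim that
\begin{equation}\label{eq:reach}
c_\eps\Phi_{L-1}(N)^{1+\eps}\,v_N\in\cV_L .
\end{equation}
Lemma \ref{lem:filters}(c) gives $c_\eps N^{-1/2}v_N\in\cV_1$ for all $N\ge1$. This proves \eqref{eq:reach} if $N=1$ or $\ln N\ge D(L-1)$. Otherwise put $d=\ln N/(L-1)$. If $\lambda v_M\in\cV_l$, then Lemmas \ref{lem:wave} and \ref{lem:filters}(a) give $\lambda e^{-(1+\eps)\Lambda(d)}u_{Me^d}\in\cV_l$. By Lemma \ref{lem:filters}(b), $\lambda e^{-(1+\eps)\Lambda(d)}v_{Me^d}\in\cV_{l+1}$. Starting from $M=1$ and repeating this $L-1$ times proves \eqref{eq:reach}.

(a) Let $g=\sum_ja_j\beta_j'$ with $\sum a_j^2=1$. Since $|\beta_j'|\le1$ and the supports have bounded overlap, $\|g\|_2^2+N^{-2}\|g'\|_2^2\le C/N$. Also $|\widehat{v_N}(\xi)|^{-2}\le C_\eps N(1+\xi^2/N^2)$. By \eqref{eq:Q} and Cauchy--Schwarz, $|\int\varphi g|^2\le C_\eps Q_{h_{v_N}}(\varphi)$. Thus $Q_\beta\le C_\eps Q_{h_{v_N}}$. The assertion follows from Lemma \ref{lem:closure}(a), \eqref{eq:reach} and \eqref{eq:phi}, after renaming $\eps$.

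(b) Choose a smooth $\chi$ supported in $[-1,1]$ with $\sum_j\chi(t-j)^2=1$. Apply (a) at depth $L-1$ to $\beta_j(t)=c\,(f(t)+1/N)\chi(Nt-j)$, for those $j$ whose support meets $[0,1]$. On this interval $|\beta(t)|=c\,(f(t)+1/N)$. For a standard Gaussian vector $\omega$, the map $z\mapsto z\cdot\omega$ is an isometry into $L^2$, and $\E(z\cdot\omega)_+=|z|/\sqrt{2\pi}$. By Lemma \ref{lem:closure}(b), one more layer therefore recovers a fixed multiple of $f$ from $\beta$. We conclude by \eqref{eq:phi}.
\end{proof}

To measure shattering at scale $1/m$, let $S_L(m)$ be the supremum of
\[
\Big(\int_0^{1-1/m}|F'(\alpha+1/m)-F'(\alpha)|^2d\alpha\Big)^{1/2},\qquad F'(\alpha):=\frac{d}{d\alpha}F(\alpha x),
\]
over $F\in\cN_L$ and $|x|\le1$.

\begin{theorem}[Shattered gradients]\label{thm:shatter}
For all $L,m\ge2$ and $\eps>0$,
\[
c_\eps\Phi_L(m)^{1+\eps}\le S_L(m)\le C\,\Phi_L(m).
\]
\end{theorem}

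\begin{proof}
Apply Corollary \ref{cor:network} to $\gamma(\alpha)=\chi(\alpha)x$, where $\chi\in C_c^\infty$ equals $\alpha$ on $[0,1]$. Plancherel's theorem and $|e^{\ii\xi/m}-1|\le2|\xi/m|^s$ give the upper bound. For the lower bound, apply Proposition \ref{prop:realize}(b) to $f(t)=N^{-1}\sin Nt$ with $N=\pi m$.
\end{proof}

\begin{remark}
Taking $\ln m=L\pi\tan\pi s$ and $L\to\infty$ shows that the constant in Theorem \ref{thm:relu} is best possible. Theorem \ref{thm:shatter} also shows that gradient noise of constant size at scale $1/m$ first becomes possible at depth of order $\ln^2m$, whatever the width.
\end{remark}

\subsection{Computational Complexity and Efficiency}

An attribution involves a derivative transverse to the path, so we need a two-variable form of Corollary \ref{cor:network}.

\begin{lemma}\label{lem:local}
Let $F\in\cN_L$ and $|Y|\le1$. There is $g\in L^2(\R^2)$ such that $g(r,\eta)=\partial_iF(e^r(Y+\eta e_i))$ almost everywhere on $[-2,2]\times[-1,1]$ and
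\[
\iint(1+|\tau|)^{2s}|\hat g(\tau,\eta)|^2d\tau\,d\eta\le C\sec^{2L}(\pi s),\qquad 0\le s<\tfrac12 .
\]
Here the Fourier transform is taken in $r$.
\end{lemma}

\begin{proof}
Fix $\chi\in C_c^\infty(\R^2)$ equal to $1$ near the rectangle, and put
\[
u(r,\eta)=F\big(\chi(r,\eta)e^r(Y+\eta e_i)\big)-F(0).
\]
Apply Corollary \ref{cor:network} on every horizontal and every vertical line. Integrating, we find that the two-variable Fourier transform $\tilde u(\tau,\xi)$ satisfies
\[
\iint(|\tau|^{2\nu}+|\xi|^{2\nu})|\tilde u|^2\le C\sec^{2L}(\pi s).
\]
Since $|\tau|^{2s}\xi^2\le|\tau|^{2\nu}+|\xi|^{2\nu}$ and $\|\partial_\eta u\|_2\le C$, the stated estimate holds for $\partial_\eta u$. On the rectangle, $\partial_\eta u=e^r\partial_iF(e^r(Y+\eta e_i))$. It remains to multiply by a fixed test function of $r$ that equals $e^{-r}$ on $[-2,2]$. This operation is bounded on $H^s$, uniformly for $0\le s\le\frac12$.
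\end{proof}

Replacing $G(\alpha)$ by $G(\lceil m\alpha\rceil/m)$ changes the attribution by $O(1/m)$, and the first cell also contributes $O(1/m)$. Hence
\begin{equation}\label{eq:error}
\begin{aligned}
\hat I_m(X)-PSIG_i(X)&=\frac{X_i}{m}\sum_{k=2}^mG(k/m)Z_k+O(1/m),\\
Z_k&:=\int_{k-1}^k\big[\partial_iF(t_kX/m)-\partial_iF(tX/m)\big]dt .
\end{aligned}
\end{equation}
We divide the sum into blocks $M<k\le\min\{2M,m\}$, where $M=1,2,4,\dots$ is less than $m$. Condition on $Y$, and apply Lemma \ref{lem:local} to $\lambda^{-1}F(\lambda\,\cdot)$ with $\lambda=M/m$. We obtain $g_M$ such that, for each $t\in[M,2M]$, almost surely
\begin{equation}\label{eq:block}
\partial_iF(tX/m)=g_M\big(\rho+\ln(t/M),\eta\big).
\end{equation}

In the next theorem, an \emph{algorithm} knows $x$, $G$ and $L$, and may be randomized. It queries $m$ points of $\R^n$ adaptively, and each query returns the value and the derivatives of $F$ at that point.

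\begin{theorem}[Optimal rate]\label{thm:optimal}
Stratified sampling satisfies
\[
\Err(L,m)\le C\,m^{-1/2}\Phi_{L+1}(m).
\]
For $L\ge5$ and $\eps>0$, every algorithm satisfies
\[
\Err(L,m)\ge c_\eps\,m^{-1/2}\Phi_{L+1}(m)^{1+\eps}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Given $X$, the variables $Z_k$ are independent and centered. In block $M$ we have $|\ln(t_k/t)|\le1/M$ on the $k$th cell. Thus \eqref{eq:block} and Plancherel's theorem give $\E Z_k^2\le CM^{-2s}\sec^{2L}(\pi s)$. Since $(1-2s)^{-1}\le\frac\pi2\sec\pi s$, the mean square of \eqref{eq:error} is at most
\[
\frac{C}{m^2}\Big(1+\sum_MM^{1-2s}\sec^{2L}(\pi s)\Big)\le C\,m^{-1-2s}\sec^{2L+1}(\pi s).
\]
Now minimize over $s$.

\emph{Lower bound: the networks.} Let $N$ be a large constant multiple of $m$, and let $A=c_\eps\Phi_{L-4}(N)^{1+\eps}$. Fix a smooth $\chi\ge0$ supported in $[-\frac1{20},\frac1{20}]$, with $\chi\ge6$ on $[-\frac1{40},\frac1{40}]$. By Proposition \ref{prop:realize}, the curves
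\[
\Big(\frac AN\chi(Nt-j)\Big)_{1\le j<N}\qquad\text{and}\qquad \frac AN(2+\sin Nt)
\]
can be approximated by network curves $(\beta_j)$ and $g$ with $L-4$ and $L-3$ layers, respectively. We make the errors, in the uniform norm and in $H^1$, smaller than a small constant times $A/N$. With one more layer, form $\psi_j=(\beta_j-A/N)_+$. Then $g>0$, $\psi_j(t)=0$ for $|Nt-j|>\frac1{20}$, and $\psi_j(t)>\max g$ for $|Nt-j|\le\frac1{40}$.

For $\kappa\in\{0,1\}^{N-1}$ and independent uniform signs $\omega_j$, define on $[0,1]^2$
\[
F_\kappa(z)=\E_\omega\Big(\sum_j\omega_j\kappa_j\psi_j(z_1)-g(z_2)\Big)_+=\sum_j\frac{\kappa_j}2\big(\psi_j(z_1)-g(z_2)\big)_+ .
\]
The two subnetworks run in parallel with block-diagonal weights, padded if necessary by layers that large biases make linear. The functions $1,\omega_1,\dots,\omega_{N-1}$ are orthonormal, so the last layer also has weights of norm at most $1$. We add two initial layers that apply $t\mapsto1-(1-t_+)_+$ to each coordinate. Then $F_\kappa\in\cN_L$, and near any point of $\R^2$ it depends on at most one bit $\kappa_j$.

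\emph{Lower bound: the attributions.} Fix $x\in[\frac12,1]^2$ and put $\lambda=x_2/x_1\in[\frac12,2]$. The attribution of feature $2$ is $\sum_j\kappa_ja_j$, where
\[
a_j=-\frac{x_2}2\int_0^1G(\alpha)\,g'(\alpha x_2)\,\mathbf 1\{\psi_j(\alpha x_1)>g(\alpha x_2)\}\,d\alpha .
\]
Choose $\alpha_0<1$ with $G(\alpha_0)\ge\frac12$. Call $j$ \emph{good} if $|\cos j\lambda|\ge\frac15$ and the window $\{\alpha:|N\alpha x_1-j|\le\frac1{20}\}$ lies in $[\alpha_0,1]$. Of any two consecutive indices, one has $|\cos j\lambda|\ge\sin\frac14>\frac15$. Hence at least $2m$ indices are good if $N/m$ is large enough.

On a good window, $\cos(N\alpha x_2)$ has constant sign and modulus at least $\frac1{10}$. The indicator vanishes outside the window and equals $1$ on its middle half. Since $g'$ is close to $A\cos(N\,\cdot)$ in $L^1$, we get $|a_j|\ge cA/N$.

Choose $\kappa$ uniformly at random, and with each query reveal the one relevant bit. After $m$ queries, at least $m$ good bits are still independent and uniform. The conditional variance of the attribution is therefore at least $c\,mA^2/N^2\ge cA^2/m$. Averaging over $x=X_*$, we find a $\kappa$ for which the error is at least $cA/\sqrt m$. We conclude by \eqref{eq:phi}.
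\end{proof}

\begin{remark}
The optimal error is $m^{-1+o(1)}$ when $5\le L=o(\ln m)$, and $m^{-1/2-\lambda\Lambda(1/\lambda)+o(1)}$ when $L\sim\lambda\ln m$. It is $o(m^{-1/2})$ exactly when $L=o(\ln^2m)$.
\end{remark}

\subsection{Deterministic Sums and the Zeta Function}

For fixed nodes, \eqref{eq:block} turns the error into a convolution in the logarithm of the scale of the input. Its multiplier is built from
\[
\Delta_k(\tau):=t_k^{\ii\tau}-\int_{k-1}^kt^{\ii\tau}dt .
\]

\begin{proposition}\label{prop:multiplier}
Let $0<\sigma\le1$, $0\le s<\frac12$ and $C_0\ge1$. Suppose that the nodes satisfy
\begin{equation}\label{eq:nodes}
\Big|\sum_{M<k\le T}\Delta_k(\tau)\Big|\le C_0M^\sigma(1+|\tau|)^s
\end{equation}
for all real $\tau$ and all integers $1\le M<T\le2M$. Then
\[
\Err(L,m)\le CC_0\,\sigma^{-1}m^{\sigma-1}\sec^L(\pi s).
\]
\end{proposition}

\begin{proof}
Substitute \eqref{eq:block} into the sum of $G(k/m)Z_k$ over block $M$. As a function of $\rho\in\R$, the result has Fourier transform
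\[
\hat g_M(\tau,\eta)\,M^{-\ii\tau}\sum_kG(k/m)\Delta_k(\tau).
\]
Since $G$ is monotone, partial summation bounds the last sum by $2C_0M^\sigma(1+|\tau|)^s$. By Plancherel's theorem and Lemma \ref{lem:local}, the block has root mean square at most $CC_0M^\sigma\sec^L(\pi s)$. Finally, $\sum_MM^\sigma\le Cm^\sigma/\sigma$.
\end{proof}

It follows that random nodes need to be drawn only once. The same sequence then serves all networks, depths and values of $m$.

\begin{theorem}\label{thm:frozen}
Every algorithm has $B(\theta)\ge\sec(\pi(\theta-\frac12)_+)$ for $0<\theta<1$. For almost every fixed sequence $t_k\in[k-1,k]$, the deterministic estimator $\hat I_m$ attains equality for all such $\theta$.
\end{theorem}

\begin{proof}
The lower bound is trivial for $\theta\le\frac12$. For $\theta=\frac12+s$, apply Theorem \ref{thm:optimal} with $m=\lceil e^{L\pi\tan\pi s}\rceil$, for which $\Phi_L(m)\asymp m^{-s}\sec^L(\pi s)$. Let $L\to\infty$ and then $\eps\to0$.

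Now draw the $t_k$ independently and uniformly. For $k>M$ the variables $\Delta_k(\tau)$ are independent, centered, and bounded by $2\kappa$, where $\kappa=\min\{1,|\tau|/M\}$. Put $U=1+M+|\tau|$. By Hoeffding's inequality, the left side of \eqref{eq:nodes} exceeds $C\kappa\sqrt{M\ln U}$ with probability at most $4U^{-6}$. These probabilities are summable over $M$, $T$ and $\tau\in M^{-1}\mathbb Z$. Between consecutive points of $M^{-1}\mathbb Z$, the function $M^{-\ii\tau}\sum_k\Delta_k(\tau)$ changes by at most $2$.

By the Borel--Cantelli lemma, almost surely the left side of \eqref{eq:nodes} is $O(1+\kappa\sqrt{M\ln U})$ for all $M,T,\tau$. Since $\kappa\le(|\tau|/M)^{s'}$ for $0\le s'\le1$, condition \eqref{eq:nodes} holds with some $C_0$ whenever $\sigma,s>0$ and $\sigma+s>\frac12$. Apply Proposition \ref{prop:multiplier} with $\sigma=1-\theta$ and $s\downarrow(\theta-\frac12)_+$.
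\end{proof}

We turn to the Riemann sum, for which $t_k=k$. Van der Corput's comparison of a sum with an integral \cite[Lemma 4.8]{titchmarsh} when $|\tau|\le2M$, and direct integration when $|\tau|>2M$, give
\begin{equation}\label{eq:corput}
\sum_{M<k\le T}\Delta_k(\tau)=\mathbf 1\{|\tau|>2M\}\sum_{M<k\le T}k^{\ii\tau}+O(1),\qquad M<T\le2M.
\end{equation}

\begin{corollary}[Fixed depth]\label{cor:fixed}
For $m\ge3$, the Riemann sum has $\Err(L,m)\le C\,m^{-1}(\ln m)^{L+1}$.
\end{corollary}

\begin{proof}
For $|\tau|>2M$, the sum on the right of \eqref{eq:corput} is $O(|\tau|^{1/2})$ by the second derivative test \cite[Theorem 5.9]{titchmarsh}. It is also at most $M$ in modulus. Hence \eqref{eq:nodes} holds with $\sigma=1-2s$ and an absolute constant $C_0$. Take $\sigma=1/\ln m$, so that $\sec\pi s\le\ln m$.
\end{proof}

The exact depth cost requires two more facts. The first is a standard description of $\mu$, and the second shows that networks detect large values of the zeta sums.

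\begin{lemma}\label{lem:mu}
For $0<\sigma<1$, $\mu(\sigma)$ is the infimum of the numbers $s>0$ such that
\begin{equation}\label{eq:zetasum}
\Big|\sum_{k\le M}k^{\ii\tau}\Big|\le C_{\sigma,s}M^\sigma\tau^s\qquad\text{for all integers }1\le M\le\tau .
\end{equation}
\end{lemma}

\begin{proof}
We have $\zeta(\sigma-\ii\tau)=\sum_{k\le\tau}k^{-\sigma+\ii\tau}+O(1)$ by \cite[Theorem 4.11]{titchmarsh}. Thus \eqref{eq:zetasum} and partial summation give $\mu(\sigma)\le s$.

Conversely, let $\tau\ge2$. Perron's formula \cite[Lemma 3.12]{titchmarsh} gives
\[
\sum_{k\le M}k^{\ii\tau}=\frac1{2\pi\ii}\int_{1+\eps-\ii\tau/2}^{1+\eps+\ii\tau/2}\zeta(w-\ii\tau)\,(M+\tfrac12)^w\,\frac{dw}w+O_\eps(\tau^\eps).
\]
Move the segment to $\Re w=\sigma$, which crosses no pole. The convexity bound $\zeta(w-\ii\tau)=O_\eps(\tau^{(1-\Re w)_+/2+\eps})$ shows that the horizontal sides contribute $O_\eps(\tau^{2\eps})$. The vertical side contributes $O_{\sigma,\eps}(M^\sigma\tau^{\mu(\sigma)+2\eps})$.
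\end{proof}

\begin{lemma}\label{lem:chirp}
Let $G(\alpha)=\alpha^p$ with $p\ge0$, and put $D_m(\tau)=\frac1m\sum_{k\le m}(k/m)^{p+1}k^{\ii\tau}$. For $L\ge2$, $\tau\ge1$ and $\eps>0$, the Riemann sum satisfies
\[
\Err(L,m)\ge c_\eps\Phi_L(\tau)^{1+\eps}\big(|D_m(\tau)|-1/\tau\big).
\]
\end{lemma}

\begin{proof}
Let $f(t)=t_+^{2+\ii\tau}/(2+\ii\tau)$, multiplied by a fixed smooth cutoff that equals $1$ on $[0,1]$. For the complex model $z\mapsto f(z_2)$, the error of the Riemann sum at $x\in[\frac12,1]^2$ is
\[
x_2^{2+\ii\tau}\Big(m^{-\ii\tau}D_m(\tau)-\frac1{p+2+\ii\tau}\Big).
\]
Hence one of the models $\Re f$ and $\Im f$ has root mean square error at least $c\,(|D_m(\tau)|-1/\tau)$ at $X_*$. Up to a constant factor, both satisfy the hypothesis of Proposition \ref{prop:realize}(b) with $N=\tau$. For fixed $m$, the root mean square error is continuous under $H^1$ convergence of the model, because $X_*$ has a bounded density. The bound therefore passes to the approximating networks.
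\end{proof}

We can now prove the main result. It covers IG ($p=0$) and PS-IG with uniform sampling ($p=1$).

\begin{theorem}[Depth cost of the Riemann sum]\label{thm:zeta}
Let $G(\alpha)=\alpha^p$ with $p\ge0$. For every $0<\theta<1$, the Riemann sum has
\[
B(\theta)=\sec\big(\pi\mu(1-\theta)\big).
\]
The inequality $\le$ holds for every weight $G$.
\end{theorem}

\begin{proof}
Put $\sigma=1-\theta$, so that $\mu(\sigma)<\frac12$. If $\mu(\sigma)<s<\frac12$, then Lemma \ref{lem:mu} and \eqref{eq:corput} give \eqref{eq:nodes}. Proposition \ref{prop:multiplier} yields $B(\theta)\le\sec\pi s$.

Conversely, suppose that $B(\theta)<\sec\pi s$, where $0<s<\frac12$. Given $\tau\ge1$, put $L_0=\ln\tau/(\pi\tan\pi s)$ and $L=\lfloor L_0\rfloor+2$. Then
\[
\Phi_L(\tau)\ge\Phi_{L_0}(\tau)=\tau^{-s}\sec^{L_0}(\pi s)\ge\tau^{-s}\sec^{L-2}(\pi s),
\]
and $\Phi_L(\tau)^{-\eps}\le\tau^\eps$. Since $\Err(L,m)=O(m^{-\theta}\sec^L(\pi s))$, Lemma \ref{lem:chirp} gives
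\[
|D_m(\tau)|\le C_{\theta,s,\eps}\,m^{-\theta}\tau^{s+\eps}\qquad\text{for all }m\le\tau .
\]
Partial summation removes the weight $k^{p+1}$ and gives \eqref{eq:zetasum} with exponent $s+\eps$. By Lemma \ref{lem:mu}, $\mu(\sigma)\le s$.
\end{proof}

\begin{corollary}\label{cor:lindelof}
For IG, and for PS-IG with uniform sampling, the following are equivalent.
\begin{enumerate}
\item[(a)] The Riemann sum has the optimal depth cost at every rate $0<\theta<1$.
\item[(b)] For every $\eps>0$, its error is $O_\eps\big(m^{-1/2}(1+\eps)^L\big)$.
\item[(c)] The Lindel\"of hypothesis is true.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorems \ref{thm:frozen} and \ref{thm:zeta}, (a) says that $\mu(\sigma)=(\frac12-\sigma)_+$ on $(0,1)$, and (b) says that $\mu(\frac12)=0$.
\end{proof}

Plain Monte Carlo sampling has error $O(m^{-1/2})$ at every depth, since the gradient is bounded. The last theorem shows that the Riemann sum does not, whether or not the Lindel\"of hypothesis holds. Its proof is a simple instance of the resonance method \cite{soundararajan}.

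\begin{theorem}\label{thm:reversal}
Let $G(\alpha)=\alpha^p$ with $p\ge0$, let $a>1$, and let $L=\lceil(\ln m)^a\rceil$. As $m\to\infty$, the Riemann sum has
\[
\Err(L,m)\ge m^{-2/(a+1)-o(1)} .
\]
In particular, for $a>3$ it is slower than Monte Carlo sampling by a power of $m$.
\end{theorem}

\begin{proof}
Fix $1<b<(a+1)/2$, and put $y=(\ln m)^b$ and $r=\lfloor\ln m/\ln y\rfloor$. Let $\mathcal P$ be the set of primes in $(y/2,y]$. By Chebyshev's estimates, $|\mathcal P|=y^{1-o(1)}$ and the product of these primes is at most $4^y$. The function
\[
W(\tau)=\prod_{q\in\mathcal P}\big(1+\cos(\tau\ln q)\big)
\]
is nonnegative. It is a sum of exponentials with nonnegative coefficients of total at most $2^y$. Its constant term is $1$, and its other frequencies have modulus at least $4^{-y}$. Let $\tau$ be a centered Gaussian variable with standard deviation $T=16^y$. Then $\E W\le2$ for large $m$.

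There are at least $(|\mathcal P|/r)^r=m^{1-1/b-o(1)}$ products $k$ of $r$ distinct primes from $\mathcal P$. Each satisfies $m^{1-o(1)}\le k\le m$, and the coefficient of $k^{-\ii\tau}$ in $W$ is $2^{-r}=m^{-o(1)}$. All terms in the expansion of $\E[WD_m]$ are nonnegative, so
\[
\E[WD_m]\ge m^{-1/b-o(1)}.
\]
Since $|D_m|\le1$, the event $|\tau|\notin[m,T^2]$ contributes $O(2^ym/T)=o(1/m)$. Hence some $\tau\in[m,T^2]$ has $|D_m(\tau)|\ge m^{-1/b-o(1)}$. For this $\tau$,
\[
\Phi_L(\tau)\ge\exp\Big(-\frac{\ln^2\tau}{2\pi^2L}\Big)\ge\exp\big(-C(\ln m)^{2b-a}\big)=m^{-o(1)}.
\]
Apply Lemma \ref{lem:chirp}, and let $b\uparrow(a+1)/2$.
\end{proof}

\section{Numerical Illustration}

Table \ref{tab:cost} evaluates the two depth costs. It uses Bourgain's bound $\mu(\frac12)\le\frac{13}{84}$ \cite{bourgain}, the convexity of $\mu$, and the relation $\mu(\sigma)=\frac12-\sigma+\mu(1-\sigma)$. The entries are values of the formulas above and do not come from experiments. For example, the Riemann sum has error $O(m^{-1/2}\,1.14^L)$ for every width and input dimension.

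\begin{table}[h]
\centering
\caption{Depth cost $B(\theta)$ of the convergence rate $m^{-\theta}$.}
\label{tab:cost}
\begin{tabular}{c c c c}
\hline
$\theta$ & Optimal estimator & Bound on $\mu(1-\theta)$ & Riemann sum\\
\hline
$1/4$ & $1$ & $13/168$ & $\le1.031$\\
$1/2$ & $1$ & $13/84$ & $\le1.132$\\
$3/4$ & $\sqrt2$ & $55/168$ & $\le1.938$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We determined the trade-off between depth and convergence rate for IG and PS-IG on spectrally normalized ReLU networks of any width. Monte Carlo sampling can be improved by more than a constant factor exactly when the depth is $o(\ln^2m)$, and a fixed irregular grid achieves the optimal depth cost. The equally spaced grid retains nearly the rate $m^{-1}$ at fixed depth and falls behind Monte Carlo at polylogarithmic depth. Its depth cost is optimal if and only if the Lindel\"of hypothesis holds.

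These results concern the worst network of a given depth, with error measured relative to the product of its spectral norms. They do not describe a typical trained network, for which that product can be far larger than the gradient.

\end{document}
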